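# Trend Filtering Can Recover Staircases If and Only If Its Order Is at Least Three

Claude

*Autonomous unpublished manuscript*

Rinaldo (2014) showed that the fused lasso cannot recover a staircase, that is, two consecutive jumps of the same sign, however small the noise. We study the same question for trend filtering of order $r$, which fits splines of degree $r-1$. The noise is Gaussian, and two adjacent estimated knots count as one. The obstruction persists for $r=2$ and ends there. For every $r\ge3$ and every $J$, there is an open set of positions of $J$ knots at which all $2^J$ sign patterns are recovered once the signal-to-noise ratio diverges. For $r=3$ it suffices that neighboring blocks have lengths within a factor of two. If, in addition, all blocks are comparable and the runs of equal signs are bounded, suitably tuned trend filtering locates the knots at the minimax rate as $J$ grows. The same holds for every $r\ge3$ on an explicit class of staircases. We also show that some restriction on the spacing and on the length of the runs is necessary.

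## 1 Introduction

We observe
$$Y_i=\mu^0_i+\epsilon_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors. Fix $r\ge1$ and let $D$ be the matrix of $r$-th order backward differences, with rows indexed by $r+1,\dots,n$. The signal is a discrete spline: $D\mu^0$ is supported on $J\ge1$ *knots* $i_1<\dots<i_J$, where it has values $c_l\neq0$ and signs $s_l$.

Set $i_0=r$ and $i_{J+1}=n+1$. For $0\le l\le J$, *block* $l$ is the interval $[i_l,i_{l+1}]$, of length $b_l$. It is a *staircase block* if $1\le l<J$ and $s_l=s_{l+1}$. A *run* is a maximal sequence of consecutive knots of the same sign, and $L$ is the number of knots in the longest run. We write
$$b=\min_l b_l,\qquad \delta=\min_l|c_l|,\qquad S=\delta b^{r-1/2}/\sigma ,$$
and let $\rho$ be an upper bound on $\max_l b_l/b$. The quantity $S$ is the signal-to-noise ratio. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$ and $\rho$.

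The trend filtering estimator (Kim et al., 2009; Tibshirani, 2014) is
$$\widehat\mu=\operatorname{argmin}_{\mu\in\mathbb R^n}\ \tfrac12\|Y-\mu\|^2+\lambda\|D\mu\|_1 .$$
For $r=1$ this is the fused lasso. For $r\ge 2$, a knot lying between two grid points is represented by two adjacent entries of $D\widehat\mu$, as happens for the lasso on fine grids (Duval and Peyré, 2017). We therefore use the following event.

> $\mathcal R(\lambda,w)$: the support of $D\widehat\mu$ is the union of $J$ sets, each consisting of one index or two adjacent indices. The entries on the $l$-th set have sign $s_l$, and their center of mass is within $w$ of $i_l$.

No false knots are allowed. If $w<1/2$, rounding the centers of mass gives the perfect sign recovery of Rinaldo (2014). Put
$$\pi(w)=\mathbb P\big(\mathcal R(\lambda,w)\text{ for some }\lambda>0\big).$$
A sequence of signals with $b\to\infty$ is *recovered* if $\pi(w)\to1$ for some $w=o(b)$.

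Earlier work on staircases is negative. Correcting Rinaldo (2009), Rinaldo (2014) used the Brownian bridge form of the dual solution to show that the fused lasso fails on them. Rojas and Wahlberg (2014a) showed that approximate recovery fails too, and Rojas and Wahlberg (2014b) described the same effect for $r=2$. Mehrizi and Chenouri (2020) found it at every order for a modified path algorithm. That algorithm fixes $r$ dual coordinates at each change point, which decouples the blocks. We show that for $r\ge3$ the coupling between blocks removes the obstruction. The adaptive bounds of Guntuboyina et al. (2020) and Ortelli and van de Geer (2021) concern squared error and do not exclude false knots.

## 2 The Primal and Dual Solutions

By the KKT conditions (Tibshirani and Taylor, 2011), $\mu=\widehat\mu$ if and only if some $z=(z_{r+1},\dots,z_n)$ satisfies
$$Y-\mu=D^\top z,\qquad \|z\|_\infty\le\lambda,\qquad z_k=\lambda\operatorname{sgn}(D\mu)_k\ \text{ whenever }(D\mu)_k\ne0. \tag{1}$$
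We denote this $z$ by $\widehat z$. In this section $r\ge3$ and $b\ge C$.

Given real points $t_0<\dots<t_{J+1}$ and data $y=(y_0,\dots,y_{J+1})$, let $F[y]$ minimize $\int (f^{(r)})^2$ subject to
$$f(t_l)=y_l,\quad f'(t_l)=0\quad(0\le l\le J+1),\qquad f^{(j)}(t_0)=f^{(j)}(t_{J+1})=0\quad(1\le j<r).$$
It is the unique function of class $C^{2r-3}$ that meets these conditions and is a polynomial of degree at most $2r-1$ on each block. With $t_l=i_l$, the *certificate* is
$$\eta=F[(0,s_1,\dots,s_J,0)].$$
This is the vanishing-derivative precertificate of Duval and Peyré (2015) for our problem. The three lemmas below compare $\widehat z$ with $\lambda\eta$, uniformly in $J$.

Extend all vectors by zero to $\mathbb Z$, so that $D^\top v=(-\Delta)^rv$, where $\Delta v_k=v_{k+1}-v_k$. Continue the sequence $(i_l)$ to all $l\in\mathbb Z$ in steps of $b$, and let $I_l=[i_l,i_{l+1})\cap\mathbb Z$. Define
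$$\|x\|_l=b^{r-1/2}\Big(\sum_{k\in I_l}x_k^2\Big)^{1/2},\qquad [v]_{j,l}=b^j\max_{k\in I_l}|\Delta^jv_k|,$$
$$|v|_l=\max_{j\le2}\,[v]_{j,l},\qquad E_l(v)=|v|_l+\|D^\top v\|_l .$$
For a bounded sequence $f\ge0$, put $f^*_l=\sup_m e^{-\theta|l-m|}f_m$, with $\theta$ as in Lemma 2.1. Note that $f^{**}=f^*$ and $f_{l\pm1}\le e^\theta f^*_l$.

Let $Z$ be the space of dual vectors with $v_{i_l}=v_{i_l+1}=0$ for $1\le l\le J$. Let $\chi_l$ be a smooth cutoff, equal to $1$ within $b/4$ of $i_l$ and to $0$ beyond $b/2$, with $j$-th derivative $O(b^{-j})$.

The first lemma is a version of the exponential localization of spline projections (Douglas et al., 1975).

**Lemma 2.1.** *There is $\theta\in(0,1]$, depending only on $r$ and $\rho$, with the following property. Suppose that a dual vector $u$ satisfies $|u_{i_l}|+b|\Delta u_{i_l}|\le f_l$ for $1\le l\le J$, and*
$$b^{2r-1}|\langle D^\top u,D^\top v\rangle|\le\sum_l f_lE_l(v)\quad\text{for all }v\in Z.$$
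*Then $E_l(u)\le Cf_l^*$ for all $l$.*

*Proof.* First, every $v\in Z$ satisfies
$$[v]_{j,l}\le C\sum_{m=l}^{l+r}\|D^\top v\|_m,\qquad j<r. \tag{2}$$
To see this, write $v$ on $[i_l,i_{l+r}]$ as its Newton polynomial of degree $r-1$ at $i_l$ plus a remainder. The remainder is an $r$-fold sum of $\Delta^rv$, so it obeys (2) throughout this interval by the Cauchy–Schwarz inequality. Since $v$ vanishes at $i_l,\dots,i_{l+r-1}$, Lagrange interpolation gives the same bound for the polynomial.

Subtracting $\sum_l\chi_l(k)\big(u_{i_l}+(k-i_l)\Delta u_{i_l}\big)$ from $u$ replaces $f_l$ by $C(f_l+f_{l+1})$. We may thus assume $u\in Z$.

Fix $l_0$ and put $\phi_l=e^{-4\theta|l-l_0|}$. Let $\phi$ be smooth, equal to $\phi_l$ within $b/4$ of $i_l$, and monotone on each block, with $|\phi^{(j)}|\le C\theta\phi_lb^{-j}$ on block $l$ for $1\le j\le r$. Then $\phi u\in Z$. By the Leibniz rule and (2),
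$$\|D^\top(\phi u)-\phi D^\top u\|_l\le C\theta\phi_l\sum_{m=l}^{l+r+1}\|D^\top u\|_m .$$
Let $A^2=\sum_l\phi_l\|D^\top u\|_l^2$. Taking $v=\phi u$ gives $(c-C\theta)A^2\le CA(\sum_l\phi_lf_l^2)^{1/2}$. For small fixed $\theta$ this yields $\|D^\top u\|_{l_0}\le A\le Cf^*_{l_0}$, and (2) completes the proof. ∎

Let $z^0$ minimize $\|Y-D^\top z\|$ subject to $z_{i_l}=z_{i_l+1}=\lambda s_l$ for $1\le l\le J$. Since $\mu^0\perp D^\top Z$,
$$z^0=\lambda\bar\eta+\zeta .$$
Here $\bar\eta$ minimizes $\|D^\top z\|$ under the same constraints with $\lambda=1$, and $\zeta\in Z$ is such that $D^\top\zeta$ is the projection of $\epsilon$ onto $D^\top Z$. This is the analogue of the drift and the bridges in equation (9) of Rinaldo (2014).

Split $\{1,\dots,n\}$ into the intervals $[1,i_1),[i_1,i_2),\dots,[i_J,n]$, numbered $0,\dots,J$. Let $N_l$ be $b^{r-1}$ times the largest absolute partial sum of $\epsilon$ on the $l$-th interval, and let $N_l=0$ for other $l$. With $\sigma_b=\sigma b^{r-1/2}$, the maximal inequality for Gaussian walks gives
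$$\mathbb P(N_l>x\sigma_b)\le2e^{-cx^2},\qquad \mathbb E N_l^*\le C\sigma_b . \tag{3}$$
Finally, let $U_l=1$ if $l\in\{0,\dots,J\}$ is not a staircase block, and $U_l=0$ otherwise.

**Lemma 2.2.** *For all $l$:*

*(a) $\|\bar\eta\|_\infty\le C$ and $[\bar\eta]_{2,l}+\|D^\top\bar\eta\|_l\le CU_l^*$. On a staircase block $l$, $|\bar\eta-s_l|\le CU^*_l$.*

*(b) $\|\eta\|_\infty\le C$ and $E_l(\bar\eta-\eta)\le Cb^{-1/2}$.*

*(c) $|\zeta|_l+\|\epsilon-D^\top\zeta\|_l\le CN_l^*$.*

*Proof.* (a) Let $h$ be smooth, equal to $s_l$ within $b/4$ of $i_l$, constant on staircase blocks, and zero within $b/4$ of the two ends, with $j$-th derivative $O(b^{-j})$. Apply Lemma 2.1 to $\bar\eta-h$, with $f_l=\|D^\top h\|_l\le CU_l$.

(b) Let $A=\|\eta\|_\infty$. By Markov's inequality for polynomials, $|\eta^{(j)}|\le CAb^{-j}$ on each block. Hence $u=\bar\eta-\eta$ has $u_{i_l}=0$ and $b|\Delta u_{i_l}|\le CA/b$.

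For $v\in Z$ we have $\langle D^\top u,D^\top v\rangle=-\langle DD^\top\eta,v\rangle$. The vector $DD^\top\eta$ consists of differences of order $2r$, so it vanishes except within $r$ of $i_0,\dots,i_{J+1}$. Near a knot $i_l$ it is $O(Ab^{2-2r})$, while $|v_k|\le Cb^{-2}(|v|_{l-1}+|v|_l)$. Near an end $i_l$ it is $O(Ab^{-r})$, while $|v_k|\le Cb^{1/2-r}(\|D^\top v\|_{l-1}+\|D^\top v\|_l)$. Lemma 2.1 gives $E_l(u)\le CAb^{-1/2}$. Together with (a), this implies $A\le C$.

(c) On each interval, let $\bar\epsilon$ be the least squares polynomial of degree $r-1$ fitted to $\epsilon$. Summation by parts against the orthonormal polynomials gives $|\bar\epsilon_k|\le Cb^{-r}N_l$ on the $l$-th interval. We can write $\epsilon-\bar\epsilon=D^\top W$, where $W$ consists of $r$-fold sums of the residuals, started afresh on each interval. We call these pieces *bridges of order $r$*.

Up to sign, $\Delta^{r-1}W$ is a partial sum of residuals. Since $r-1\ge2$, we get $|W|_l\le CN_l^*$. Now apply Lemma 2.1 to $u=\zeta-W\in Z$, using $\langle D^\top u,D^\top v\rangle=\langle\bar\epsilon,D^\top v\rangle$ and $\epsilon-D^\top\zeta=\bar\epsilon-D^\top u$. ∎

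We now let the knots move. Let $e_k$ denote the coordinate vectors. A *contact* at $\tau\in\mathbb R$ is a pair $(a,d)$ of one of the forms
$$\begin{aligned}
&\tau=k+x,\ 0<x<1: && a=(1-x)e_k+xe_{k+1}, && d=e_{k+1}-e_k;\\
&\tau=k,\ 0\le x\le1: && a=e_k, && d=(1-x)(e_k-e_{k-1})+x(e_{k+1}-e_k).
\end{aligned}$$
The contacts with $\tau$ in a compact interval form an arc, along which $\tau$ is nondecreasing. Given contacts $(a_l,d_l)$ at points $\tau_l$, consider the system
$$Y-\mu=D^\top z,\qquad\langle a_l,z\rangle=\lambda s_l,\qquad\langle d_l,z\rangle=0,\qquad D\mu=\sum_{l=1}^J(\alpha_la_l+\beta_ld_l). \tag{4}$$
These are the Lagrange conditions of a least squares problem. When the contacts have disjoint supports, its constraints are linearly independent, so the solution is unique and depends continuously on the contacts.

**Lemma 2.3.** *Suppose that $|\tau_l-i_l|\le w$ for all $l$, and that $\omega=(w+2)/b\le c$. Let $X_l=\|\mu-\mu^0\|_{l-1}+\|\mu-\mu^0\|_l$. Then the solution of (4) satisfies*
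$$b|\alpha_l-c_l|+|\beta_l+c_l(\tau_l-i_l)|+|\beta_l+\alpha_l(\tau_l-i_l)|\le Cb^{2-2r}X_l, \tag{5}$$
$$E_l(z-z^0)\le C\omega f_l^*,\qquad\text{where } f_l=\lambda U_l+N_l+b^{2r-2}|\beta_l| \tag{6}$$
*and $\beta_l=0$ for $l\notin\{1,\dots,J\}$.*

*Proof.* For (5), use $\langle D(\mu-\mu^0),v\rangle=\langle\mu-\mu^0,D^\top v\rangle$ with $v=\chi_l$, $(k-\tau_l)\chi_l$ and $(k-i_l)\chi_l$.

Let $u=z-z^0$. Since $\langle d_l,z\rangle=0$, the increments of $z$ within $w+2$ of $i_l$ are at most $C\omega([z]_{2,l-1}+[z]_{2,l})/b$ in size. Hence
$$|u_{i_l}|+b|\Delta u_{i_l}|\le C\omega([z]_{2,l-1}+[z]_{2,l}).$$
Likewise, the increments of $v\in Z$ there are at most $C\omega(|v|_{l-1}+|v|_l)/b$, and $v_{i_l}=0$. As $\langle D^\top u,D^\top v\rangle=-\langle D\mu,v\rangle$, we obtain
$$b^{2r-1}|\langle D^\top u,D^\top v\rangle|\le C\omega\sum_lb^{2r-2}\big(|\alpha_l(\tau_l-i_l)|+|\beta_l|\big)(|v|_{l-1}+|v|_l).$$
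By (5), the coefficient of $|v|_{l-1}+|v|_l$ is at most $CX_l+2b^{2r-2}|\beta_l|$.

Substitute $z=z^0+u$ and $\mu-\mu^0=\epsilon-D^\top z^0-D^\top u$. Lemmas 2.1 and 2.2 give $E(u)^*\le C\omega\,(f^*+E(u)^*)$. For small $\omega$ this is (6). ∎

## 3 Sign Recovery

### The Noiseless Condition

Define the *margin*
$$\kappa=\inf_x\ \frac{b^2\,(1-|\eta(x)|)}{\min_{1\le l\le J}(x-t_l)^2},$$
where $x$ ranges over the points of $[t_0,t_{J+1}]$ that are not knots. It makes sense for real knots and is invariant under translation and scaling. We have $\kappa>0$ exactly when $|\eta|<1$ away from the knots and $s_l\eta''(t_l)<0$ at each knot. In that case $\kappa$ stays bounded below under small perturbations of the knots, because the polynomial pieces vary continuously.

The analogous interpolants for $r=1$ and $r=2$ are piecewise linear and piecewise cubic. They equal $\pm1$ throughout a staircase block. For $r\ge3$, $\eta''$ is continuous, so curvature passes into a staircase block from its neighbors. For example, with $r=3$, three blocks of unit length and $s=(1,1)$, we have $\eta(t_1+u)=1-2u^2(1-u)^2$ on the middle block.

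**Theorem 3.1.** *Let $r\ge3$.*

*(a) For every $J$, there is a nonempty open set of configurations $0=t_0<t_1<\dots<t_{J+1}=1$ on which $\kappa>0$ for all $2^J$ sign patterns.*

*(b) For every $\rho_0\ge1$ there is $\varepsilon=\varepsilon(r,\rho_0)>0$ with the following property. Suppose that every run has at least $r$ knots. Suppose also that, for some $h$, the non-staircase blocks have lengths in $[h,\rho_0h]$ and the staircase blocks have arbitrary lengths in $(0,\varepsilon h]$. Then $\kappa\ge c(r,\rho_0,\rho,L)>0$, whatever the value of $J$.*

*(c) If $r=3$ and $1/2\le b_l/b_{l-1}\le2$ for all $l$, then $\kappa\ge c\,9^{-L}$ for every $J$ and every sign pattern.*

The proof is in Section 5.

### Noisy Recovery

**Theorem 3.2.** *Let $r\ge3$, $\kappa>0$, $b\ge C\kappa^{-2}$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, for every $\lambda$ with*
$$C\kappa^{-1}\sigma b^{r-1/2}\sqrt{\log(2J/\gamma)}\ \le\ \lambda\ \le\ c\,\kappa\,\delta\,b^{2r-1}, \tag{7}$$
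*the event $\mathcal R(\lambda,w)$ holds with $w=C\lambda/(\delta b^{2r-2})$, and $\|\widehat\mu-\mu^0\|^2\le CJ\lambda^2b^{1-2r}$.*

Duval and Peyré (2015, 2017) showed that a nondegenerate certificate gives support stability for a fixed signal and noise of small norm. Theorem 3.2 adapts that principle to white noise, with constants free of $J$.

*Proof.* Note that $\kappa\le1$. By (3) and the hypotheses, we may assume
$$\max_lN_l\le c_0\kappa\lambda,\qquad\lambda\le c_0\kappa\delta b^{2r-1},\qquad b^{-1/2}\le c_0\kappa .$$
Put $w_l=K\lambda/(|c_l|b^{2r-2})$. We choose $K\ge1$ first and then take $c_0$ small. Consider all contacts with $|\tau_l-i_l|\le w_l$. Lemma 2.3 applies to them with $\omega\le(K+2)c_0\kappa$.

*Step 1: placing the knots.* Let $B=b^{2r-2}\max_l|\beta_l|$. Lemma 2.2 and (6) give $X_l\le C\lambda+C\omega B$. By (5), $B\le K\lambda+C\lambda+C\omega B$, so $B\le CK\lambda$. When $\omega K\le1$ it follows that $X_l\le C\lambda$ and
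$$b|\alpha_l-c_l|+|\beta_l+c_l(\tau_l-i_l)|\le C_1\lambda b^{2-2r},$$
where $C_1\ge1$ does not depend on $K$. Take $K=2C_1$. Then $\beta_l$ has sign $\mp s_l$ when $\tau_l=i_l\pm w_l$, whatever the other contacts are.

The Poincaré–Miranda theorem states that a continuous map from a product of $J$ intervals to $\mathbb R^J$ has a zero if, for each $l$, its $l$-th component has opposite signs on the two $l$-th faces. So there are contacts for which $\beta=0$. Fix them. For small $c_0$, each $\alpha_l$ has sign $s_l$. Thus $(\mu,z)$ satisfies all of (1), except possibly $\|z\|_\infty\le\lambda$.

*Step 2: dual feasibility.* Let $y=z-\lambda\eta$. By Lemma 2.2 and (6),
$$|y|_l\le Cc_0\kappa\lambda\quad\text{for all }l. \tag{8}$$
Fix $k$, let $i_l$ be the nearest knot, and put $x=|k-i_l|/b$. Assume $s_l=1$, and set $m=-b^2\eta''(i_l)\in[2\kappa,C]$. Since $|\eta'''|\le Cb^{-3}$, there is a constant $c'$ such that, within $2c'mb$ of $i_l$,
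$$\eta\ge1/2,\qquad -2m\le b^2\eta''\le-m/2 .$$
Take $c_0$ small enough that $\omega\le c'm/2$.

On the range $x\le c'm$, (8) shows that $z$ is positive and strictly concave. The conditions $\langle a_l,z\rangle=\lambda$ and $\langle d_l,z\rangle=0$ then say that its maximum there is $\lambda$.

For $x>c'm$, we use $|\langle a_l,y\rangle|\le C\lambda m\omega^2$ and $|\langle d_l,y\rangle|\le C\lambda m\omega/b$. Summing the second differences of $y$ twice gives
$$|y_k|\le C\lambda(m\omega x+c_0\kappa x^2)\le Cc_0\kappa\lambda x^2\le\kappa\lambda x^2 .$$
Since $|\eta(k)|\le1-\kappa x^2$, we get $|z_k|\le\lambda$.

Therefore $\mu=\widehat\mu$ and $D\widehat\mu=\sum_l\alpha_la_l$. The error bound follows from $X_l\le C\lambda$. ∎

The range (7) is nonempty when $S\ge C\kappa^{-2}\sqrt{\log(2J/\gamma)}$. At its lower end,
$$w=\frac{Cb\sqrt{\log(2J/\gamma)}}{\kappa S},\qquad\|\widehat\mu-\mu^0\|^2\le\frac{C\sigma^2J\log(2J/\gamma)}{\kappa^2}. \tag{9}$$
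So a single value of $\lambda$ both finds the knots and denoises the signal. Letting $\gamma\to0$ slowly gives the following.

**Corollary 3.3.** *Let $r\ge3$ and $b\to\infty$.*

*(i) Suppose that $J$ is fixed and $(i_l/n)$ converges to a configuration as in Theorem 3.1(a). Then every sign pattern is recovered whenever $S\to\infty$.*

*(ii) Under the hypotheses of Theorem 3.1(b) or (c), with $\rho_0$, $\rho$ and $L$ bounded, the signal is recovered whenever $S/\sqrt{\log 2J}\to\infty$. If $J\to\infty$, one can take $w=O(b\sqrt{\log J}/S)$.*

Thus, **from order three on, no sign pattern is by itself an obstacle to recovery**. The next result shows that no estimator improves on the threshold or the rate in (ii).

**Proposition 3.4.** *Let $r\ge3$, $J\ge C$, and $|c_l|=\delta$ for all $l$. Let $w$ be an integer with $1\le w\le cb\min\{1,\sqrt{\log J}/S\}$. There are $J-r$ signals with the signs of $\mu^0$, with magnitudes in $[\delta/2,2\delta]$, and with the knots of $\mu^0$ except for one moved by $w$, such that the following holds. Any estimator of the knots errs by at least $w/2$ at some knot, with probability at least $1/2$, under one of these signals.*

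*Proof.* For $l\le J-r$, let $p_1,\dots,p_r$ be the Lagrange polynomials for the nodes $i_{l+1},\dots,i_{l+r}$. Let $v^l$ vanish before $i_l$ and satisfy
$$Dv^l=c_l\Big(e_{i_l+w}-e_{i_l}-\sum_{j=1}^r\big(p_j(i_l+w)-p_j(i_l)\big)e_{i_{l+j}}\Big).$$
The coefficients in the sum are $O(w/b)$. The right side annihilates polynomials of degree less than $r$, so $v^l$ vanishes after $i_{l+r}$. Its entries are $O(\delta wb^{r-2})$. Hence $\|v^l\|^2/(2\sigma^2)\le CS^2w^2/b^2\le\frac14\log(J-r)$. Apply Fano's inequality to the signals $\mu^0+v^l$. ∎

### The Staircase Blocks at Orders One and Two

For $r=1$ the following result is essentially due to Rojas and Wahlberg (2014a). For $r=2$ it confirms the effect described in Rojas and Wahlberg (2014b).

**Theorem 3.5.** *Let $r\in\{1,2\}$ and suppose that there is a staircase block. If $b\to\infty$ and $w=o(b)$, then $\pi(w)\to0$, for any $\sigma>0$ and any magnitudes $|c_l|$.*

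*Proof.* Say $s_l=s_{l+1}=1$. On $\mathcal R(\lambda,w)$ there are $p$ and $q$, within $w+1$ of $i_l$ and $i_{l+1}$, such that $\widehat z_p=\widehat z_q=\lambda$ and $D\widehat\mu=0$ on $(p,q)$. For $p<m<q$, let $G$ be supported in $(p,q)$ and satisfy $DD^\top G=e_m$ there.

We have $G\ge0$. For $r=1$ it is a tent function. For $r=2$, the sequence $\Delta^2G$ on $[p-1,q-1]$ is convex and orthogonal to affine sequences. It therefore has sign pattern $+,-,+$, so $G$ rises from zero and then falls to zero.

The entries of $DD^\top G$ sum to zero. Outside $\{p,q\}$ they are nonnegative: the only nonzero ones are $1$ at $m$ and, for $r=2$, $G_{p+1}$ at $p-1$ and $G_{q-1}$ at $q+1$. Since $\langle G,D\mu^0\rangle\ge0$ and $\langle G,D\widehat\mu\rangle=0$,
$$\langle G,D\epsilon\rangle\le\langle G,D(Y-\widehat\mu)\rangle=\langle DD^\top G,\widehat z-\lambda\mathbf 1\rangle\le0 .$$
The left side is the value at $m$ of the bridge of order $r$ built from $\epsilon_{p+1-r},\dots,\epsilon_{q-1}$. So this bridge is nowhere positive.

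By summation by parts and Donsker's theorem, the rescaled bridges converge weakly, jointly and uniformly over the admissible $p$ and $q$, to a single process $X$ on $[0,1]$. This process is $(r-1)$-fold integrated Brownian motion plus a random polynomial that is $O(t^r)$ at zero. By scaling and Blumenthal's zero-one law, $\limsup_{t\downarrow0}X(t)/t^{r-1/2}=\infty$ almost surely. Hence $\limsup\pi(w)\le\mathbb P(\max X\le0)=0$. ∎

Together with Corollary 3.3, this shows that **trend filtering can recover a signal containing a staircase if and only if $r\ge3$**.

### Irregular Blocks and Long Staircases

**Theorem 3.6.** *Fix $r\ge3$ and $\rho$, and let $b\to\infty$ and $w=o(b)$.*

*(i) If $\liminf\|\eta\|_\infty>1$, then $\limsup\pi(w)\le1/2$, however large $S$ is.*

*(ii) Let $\bar S=\max_l|c_l|\,b^{r-1/2}/\sigma$. If $L\to\infty$ and $L\ge C\log\big(J(1+\bar S)\big)$, then $\pi(w)\to0$.*

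*Proof.* On $\mathcal R(\lambda,w)$, the pair $(\widehat\mu,\widehat z)$ solves (4) with $\beta=0$ for suitable contacts. Indeed, at a single estimated knot $\widehat z$ has an extremum, so some convex combination of its two adjacent increments vanishes. By (6),
$$|\widehat z-\lambda\bar\eta-\zeta|_l\le C\omega(\lambda U_l^*+N_l^*),\qquad\omega\to0. \tag{10}$$

Suppose that $k$ is at distance of order $b$ from $i_0,\dots,i_{J+1}$. Take a bump $v\in Z$, supported inside the block of $k$, with $v_k=1$ and $\|D^\top v\|^2=O(b^{1-2r})$. Then
$$\zeta=\xi v+\zeta',\qquad\xi=\langle\epsilon,D^\top v\rangle/\|D^\top v\|^2, \tag{11}$$
where $\xi$ is independent of $\zeta'$ and has variance at least a constant times $\sigma_b^2$.

(i) Choose $k\in I_l$ and a sign $s$ such that $s\eta(k)-1$ is bounded below by a positive constant. Since $|\eta'|\le C/b$, (11) applies to $k$. By (10) and Lemma 2.2(b), for large $b$ the inequality $s\widehat z_k\le\lambda$ forces $s\zeta_k\le C\omega N^*_l$. The right side is $o_P(\sigma_b)$ and does not involve $\lambda$. This event has probability $1/2+o(1)$.

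(ii) If $\widehat\mu$ has a knot, then $\lambda<\|z^\infty\|_\infty$, where $D^\top z^\infty$ is the residual of $Y$ from its least squares polynomial. Modulo a polynomial, $\mu^0$ has entries at most $Cn^{r-1}\sum_l|c_l|$. The bridge estimate in the proof of Lemma 2.2(c), applied to the single interval $[1,n]$, gives
$$\|z^\infty\|_\infty\le Cn^{r-1}\Big(n^r\sum_l|c_l|+b^{1-r}\sum_lN_l\Big)=O_P\big(J^{2r}(1+\bar S)\sigma_b\big).$$

Fix $M$. Let $k_1,\dots,k_M$ be the midpoints, rounded to integers, of the $M$ central blocks of the longest run, and let $s$ be the sign of that run. On these blocks $U_l^*=O(e^{-\theta L/2})$, so $\lambda U_l^*=o_P(\sigma_b)$. By (10) and Lemma 2.2(a), recovery forces $s\zeta_{k_j}\le\sigma_b$ for all $j$, outside an event of vanishing probability.

Bumps in different blocks have orthogonal images under $D^\top$. So (11) gives $\zeta_{k_j}=\xi_j+\zeta'_j$, with the $\xi_j$ independent of each other and of all the $\zeta'_j$. By (3) and Lemma 2.2(c), $\mathbb E|\zeta_j'|\le C\sigma_b$. Except with probability $C/T$, at least half of the $s\zeta'_j$ exceed $-T\sigma_b$. Hence
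$$\limsup\pi(w)\le C/T+(1-c_T)^{M/2}$$
for some $c_T>0$. Let $M\to\infty$ and then $T\to\infty$. ∎

Two examples with $r=3$ illustrate the theorem. For a single knot at $n/6$, formulas (13) and (14) below give the limiting value $\eta=-27s_1/16$ at the midpoint of the longer block. So (i) applies, and some condition on the spacing is needed.

Next take $J$ equally spaced knots with $c_l=n^{-2}$, with $\sigma$ fixed and $b\to\infty$. Then $L=J$ and $S\asymp\sqrt n\,J^{-5/2}$. Theorems 3.1(c) and 3.2 give recovery for $J\le c\log n$, and Theorem 3.6(ii) excludes it for $J\ge C\log n$. In this setting, **the longest recoverable staircase has of order $\log n$ steps**.

## 4 Discussion

Two things change at $r=3$. The certificate acquires a continuous second derivative, which can bend it away from $\pm1$ on staircase blocks. The bridges become twice differentiable, so that a large enough $\lambda$ makes the dual solution strictly concave or convex around each knot. When the margin is positive, this gives the joint knot recovery and denoising that Rinaldo (2009) sought for the fused lasso.

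Some questions remain. The borderline case $\kappa=0$ is not settled here for $r\ge3$. For $r\ge4$, the configurations in Theorem 3.1(a) come from a fixed point argument and are not explicit. The range (7) depends on unknown quantities, and we do not give a data-driven choice of $\lambda$.

## 5 Appendix: The Incoherence Condition for Trend Filtering

We prove Theorem 3.1 by counting zeros. Total positivity was used to verify certificates for nonnegative spikes by Schiebinger et al. (2018) and Duval (2017). To handle arbitrary signs, we look for a spline analogue of the normal point systems of Fejér (1932), at which Hermite interpolation with zero slopes is a positive operator.

### Counting Zeros

We use the Schoenberg–Whitney theorem with multiple sites (Karlin and Ziegler, 1966; de Boor, 2001, Chapter XIII). Consider the $N$ B-splines of order $k$ with knots $u_1\le\dots\le u_{N+k}$, and sites $x_1\le\dots\le x_N$. Suppose that $u_i<x_i<u_{i+k}$ for all $i$, and that the multiplicities of any point as a site and as a knot sum to at most $k$. Then a combination of these B-splines that vanishes at the sites, with multiplicity, is zero.

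In our applications the ends are $r$-fold knots, $t_1,\dots,t_J$ are double knots, and the sites lie in $(t_0,t_{J+1})$. Thus $N=2J+2r-k$, and the interlacing condition follows from:

> $(*)$ for $1\le l\le J$, at least $2l+r-k$ sites lie strictly to the left of $t_l$, and symmetrically from the right.

For $0\le m\le J$, let $H_m=F[y]$ with $y_l=\mathbf 1\{l>m\}$. For $1\le j\le J$, let $\Lambda_j=H_{j-1}-H_j$. Then $\eta=\sum_js_j\Lambda_j$.

**Lemma 5.1.** *Let $r\ge3$. For arbitrary knots:*

*(i) $P=1-\sum_j\Lambda_j$ is positive away from the knots, and $P''(t_l)>0$ for $1\le l\le J$;*

*(ii) $\Lambda_j\le1$ on $[t_{j-1},t_{j+1}]$;*

*(iii) $\Lambda_j$ cannot take negative values on both sides of $t_j$.*

*Proof.* The spline $H_m'$ has order $k=2r-1$, so $N=2J+1$. It vanishes at the $J$ knots and, by Rolle's theorem, inside each of the $J$ blocks other than block $m$. At least $2l-2$ of these zeros lie to the left of $t_l$, and $2l-2\ge2l+1-r$ because $r\ge3$. So $(*)$ holds, and one more zero would force $H_m'=0$. These zeros are therefore simple, and there are no others in $(t_0,t_{J+1})$.

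Since $H_m$ increases on block $m$, it has nondegenerate minima at $t_1,\dots,t_m$ and nondegenerate maxima at $t_{m+1},\dots,t_J$. Away from the knots, $H_m>0$ on $(t_0,t_{m+1})$ and $H_m<1$ on $(t_m,t_{J+1})$. This gives (ii). It also gives (i), since $P=(1-H_0)+H_J$.

For (iii), $\Lambda_j$ has order $k=2r$, so $N=2J$, and it has double zeros at the other $J-1$ knots. Suppose it is negative somewhere to the left of $t_j$. The supremum of such points is a further zero, and is a triple zero if it is a knot. The same holds on the right. With both extra zeros there are $2J$ sites, at least $2l-3\ge2l-r$ of them to the left of $t_l$, and symmetrically. Hence $\Lambda_j=0$, a contradiction. ∎

We also need a local count. Let $g=F[y]'$, and let $V(x)$ be the number of sign changes in $g(x+),g'(x+),\dots,g^{(2r-2)}(x+)$, with zeros deleted. By the Budan–Fourier theorem, the count for a nonzero polynomial falls between $x$ and $x'$ by at least its number of zeros in $(x,x']$. At a knot only the last two derivatives jump, so the count rises by at most two.

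Suppose that $y_l=y_{l+1}$ and $l<J$. If $g$ is not identically zero on block $l$, it has $2+\nu_l$ zeros in $(t_l,t_{l+1}]$, with $\nu_l\ge0$. Therefore
$$V(t_{l+1})\le\begin{cases}V(t_l)-\nu_l&\text{if }g\not\equiv0\text{ on block }l,\\ 1&\text{if }g\equiv0\text{ on block }l.\end{cases} \tag{12}$$

### Proof of Theorem 3.1(a)

We first show that there is $R=R(r)>1$ such that $b_j/b_{j-1}\ge R$ makes $\Lambda_j$ negative somewhere on block $j$, whatever the other knots are.

Rescale so that $t_{j-1}=0$ and $t_j=1$, and put $g=\Lambda_j'$. Since $g$ has an $(r-1)$-fold zero at $t_0$, we have $V(t_0)\le r-1$. By (12), $V(t_{j-1})\le r-1$.

Suppose that $\Lambda_j\ge0$ on block $j$. By Lemma 5.1(ii) and Markov's inequality, $g^{(i)}(1)=O(1/R)$ for $i\le2r-4$. These values, together with $g(0)=0$ and $\int_0^1g=1$, determine $g$ linearly on $[0,1]$. So its coefficients are within $O(1/R)$ of those of a fixed positive multiple of $x(1-x)^{2r-3}$. For large $R$ this gives $V(t_{j-1})\ge2r-3>r-1$, a contradiction.

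Now parametrize the configurations by $x_j=\log(b_j/b_{j-1})$, $1\le j\le J$, and define
$$\Phi_j=\max_{t\ge t_j}(-\Lambda_j(t))-\max_{t\le t_j}(-\Lambda_j(t)).$$
Both maxima are nonnegative and continuous in the knots. By Lemma 5.1(iii), at most one is positive. Hence $\Phi_j>0$ when $x_j=\log R$ and, by reflection, $\Phi_j<0$ when $x_j=-\log R$.

The Poincaré–Miranda theorem gives a configuration with $\Phi=0$. There every $\Lambda_j$ is nonnegative, so $1-|\eta|\ge P$ for every sign pattern. By Lemma 5.1(i), $\kappa>0$ there, and hence on a neighborhood. ∎

### Proof of Theorem 3.1(b)

Scale so that $h=1$. Here constants depend only on $r$ and $\rho_0$. The *span* of a run is the interval from its first knot to its last. Let $A$ be the largest $L^2$ norm of $\eta^{(r)}$ over a span.

On the span of a run of sign $s$, every point lies in an interval of length at most $r\varepsilon$ containing $r$ zeros of $\eta-s$. By Rolle's theorem, $|(\eta-s)^{(j)}|\le C\sqrt\varepsilon A$ there for $j<r$. On a non-staircase block, $\eta$ is determined by its derivatives of order less than $r$ at the two ends. After rescaling the block to $[0,1]$, its coefficients are thus within $C\sqrt\varepsilon A$ of those of the monotone polynomial with the same end values and derivative proportional to $\psi(u)=u^{r-1}(1-u)^{r-1}$.

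Take a run attaining $A$, and a smooth cutoff $\chi$ equal to $1$ on its span and supported within $1/2$ of it. The function $\chi s+(1-\chi)\eta$ satisfies the constraints defining $\eta$. By minimality, $A\le C(1+\sqrt\varepsilon A)$. So $A\le C$ for small $\varepsilon$.

Fix $u_0\in(0,1)$ at which none of $\psi,\psi',\dots,\psi^{(2r-2)}$ vanishes. Since $\psi$ has only real roots, $r-1$ of them to the right of $u_0$, its derivatives at $u_0$ have exactly $r-1$ sign changes. Mark the point corresponding to $u_0$ in each non-staircase block. For small $\varepsilon$, at each marked point $V=r-1$, $|\eta|<1$, and $\eta'$ has the sign of the step.

Consider a run $t_p,\dots,t_q$, say of sign $+1$, between the marked points $x$ and $x'$. Then $\eta'(x)>0>\eta'(x')$. Since $\eta'(t_p)=0$, we have $V(t_p)\le r$. By (12), $\eta'$ cannot vanish on a whole block of the run, since that would give $V(x')\le1<r-1$.

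There are $2(q-p)+1$ known zeros of $\eta'$ in $(x,x')$: one at each knot and one inside each staircase block. Each further zero, counted with multiplicity, lowers the bound $V(x')\le r$ by one. So there is at most one further zero. As $\eta'$ is $C^2$ and has opposite signs at $x$ and $x'$, the total is odd, and there is none.

It follows that the knots of the run are nondegenerate maxima, and that $\eta<1$ elsewhere on $[x,x']$. Moreover $\eta>-1$ there, since $\eta$ is monotone on $[x,t_p]$ and $[t_q,x']$ and within $C\sqrt\varepsilon$ of $1$ on the span. Before the first marked point and after the last, $|\eta|$ is bounded away from $1$. Thus $\kappa>0$.

The argument for one run used only smoothness, the interpolation conditions and the non-strict bounds by $C\sqrt\varepsilon$, on its span and the two adjacent blocks. For given $\rho$ and $L$, the piecewise polynomials satisfying these conditions form a compact family, up to translation. Each has a positive margin on $[x,x']$, and a positive margin is locally bounded below. This gives a bound independent of $J$. ∎

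### Proof of Theorem 3.1(c)

Let $r=3$, $f=F[y]$ and $M_l=f''(t_l)$, so that $M_0=M_{J+1}=0$. On block $l$, with $u=(t-t_l)/b_l$,
$$f=Q(u;y_l,M_l)+Q(1-u;y_{l+1},M_{l+1}),\qquad Q(u;y,M)=(1-u)^3\Big(y(1+3u+6u^2)+\tfrac12b_l^2Mu^2\Big). \tag{13}$$
Continuity of $f'''$ at $t_l$ reads
$$\frac{3M_l-M_{l-1}}{b_{l-1}}+\frac{3M_l-M_{l+1}}{b_l}=20\Big(\frac{y_{l+1}-y_l}{b_l^3}-\frac{y_l-y_{l-1}}{b_{l-1}^3}\Big). \tag{14}$$

Consider this system with any right side $R\ge0$. Then $3M_l$ is a positive multiple of $R_l$ plus an average of $M_{l-1}$ and $M_{l+1}$ with weights at least $1/3$. Hence $M\ge0$, and
$$M_l\ge c\,b\,9^{-|l-m|}R_m\qquad(1\le l,m\le J). \tag{15}$$

Take $f=\Lambda_j$. Let $h\le H$ be the lengths of the two blocks adjacent to $t_j$, and put $x=H/h\in[1,2]$. Add $20/H^2$ to $M_j$. The resulting vector solves (14) with a right side having at most two nonzero entries:
$$\frac{20}{H^2}\Big(\frac1h+\frac1H\Big)(2+x-x^2)\ \text{ at }j,\qquad\frac{20(x^2-1)}{hH^2}\ \text{ at the neighbor across the shorter block.}$$
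Both are nonnegative. So $M_l\ge0$ for $l\ne j$, and $M_j\ge-20/H^2$. Since
$$Q(u;y,M)\ge y(1-u)^4(1+4u)\quad\text{whenever }b_l^2M\ge-20y, \tag{16}$$
we obtain $\Lambda_j\ge0$.

If $1<j<J$, one of the two entries is at least $cb^{-3}$. By (15), $\Lambda_j''(t_l)\ge cb^{-2}9^{-|l-j|}$ for $l\ne j$. Applying (15) to $P=F[(1,0,\dots,0,1)]$ gives $P''(t_l)\ge cb^{-2}9^{-\min(l-1,J-l)}$.

Fix $s=\pm1$ and write
$$1-s\eta=P+2\sum_{j:\,s_j\ne s}\Lambda_j=F[y].$$
Here $y_l=0$ at knots of sign $s$, $y_l=2$ at the other knots, and $y_l=1$ at the ends. A knot $t_l$ of sign $s$ is within $L$ steps of $t_1$, of $t_J$, or of a knot $t_j$ of the opposite sign with $1<j<J$. So $M_l\ge cb^{-2}9^{-L}$ there, and its term in (13) is at least $c\,9^{-L}u^2(1-u)^3$. At the other knots and at the ends, (16) applies, and the term is at least $(1-u)^4$.

Adding the two terms on each block gives
$$1-s\eta(t)\ge c\,9^{-L}\,b^{-2}\min_{1\le l\le J}(t-t_l)^2 .$$
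Hence $\kappa\ge c\,9^{-L}$. ∎
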